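# On the Limits of Compact ATSP Formulations That Are Invariant under Relabelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia and Pesneau [6] strengthen the multicommodity flow formulation of the asymmetric traveling salesman problem (ATSP) with position indices and precedence variables. These steps can be repeated on larger sets of nodes, and we ask whether they eventually close the worst-case gap. We show that they do not, as long as the model remains compact. Our result covers every linear formulation whose constraints are independent of the costs and invariant under relabelling of the non-depot nodes. There is a constant $\gamma>0$ such that, for every large $n$, a single $n$-node instance has optimal value $3$, while every such formulation with at most $n^{\gamma\log n}$ inequalities gives a bound of at most $2+n^{-\gamma}$. The costs are shortest path distances in a planar digraph of bounded pathwidth with arc lengths $0$ and $1$. For this family of instances the size threshold is tight up to the constant in the exponent.

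## 1 Introduction

In this paper we study how far the classification of compact formulations for the ATSP can be extended. Langevin et al. [9], Öncan et al. [11] and Godinho et al. [6] order such formulations by the strength of their linear programming relaxations. The strongest model in [6], EC-MCF++, is obtained from the multicommodity flow model P-MCF in three steps. The path to a node $k$ is replaced by a circuit with $n$ arcs through $k$. The circuits are then made to agree on the position of each arc. Finally, they are linked by precedence variables.

Nothing forces this process to stop. One may route circuits through several prescribed nodes, record the position of each of them, and link all the resulting subproblems. For any fixed number of nodes the model is still compact. It is natural to ask whether the worst-case gap of these models tends to zero, at least on simple networks.

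Let $V=\{1,\dots,n\}$, where node $1$ is the depot, and let the costs $c_{ij}\ge0$ satisfy the triangle inequality. A *tour* is a Hamiltonian circuit. The *ratio* of a model on an instance is the optimal tour cost divided by the linear programming bound. Logarithms are to base $2$.

The models in [6], and the extensions just described, treat all non-depot nodes alike. We call such models *invariant*. They are the symmetric formulations of Yannakakis [14], a term we avoid because it also describes costs. We prove two results.

1. For some $\gamma>0$ and every large $n$, there is a planar instance of bounded pathwidth with optimal value $3$ on which every invariant formulation with at most $n^{\gamma\log n}$ inequalities has a bound of at most $2+n^{-\gamma}$ (Proposition 4.5). Hence no compact invariant formulation has a worst-case ratio below $3/2$.
2. An invariant formulation with $n^{O(\log n)}$ inequalities attains the optimal value on all instances of this family (Proposition 5.1).

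Earlier negative results are of two kinds. The first kind concerns particular relaxations. Charikar et al. [2] show that the ratio of the subtour relaxation, and hence of P-MCF, can approach $2$. For level $t$ of the Sherali–Adams procedure [13] applied to that relaxation, Cheriyan et al. [3] obtain ratios approaching $1+1/(2t+3)$. Our bound does not decrease with the level, and it allows arbitrary additional variables.

The second kind concerns all formulations of a given size. Exact formulations need exponential size. Yannakakis [14] proved this for invariant formulations, and Fiorini et al. [5] and Rothvoß [12] removed the assumption. A recent preprint [15, Appendix C] gives lower bounds for approximate formulations with symmetric metric costs, also without assuming invariance. Symmetric costs cannot give the ratio $3/2$, because the ratio of P-MCF is then bounded by a smaller constant (Karlin et al. [8]). Closest to our setting, Lee et al. [10] and Braun et al. [1] show that small invariant linear and semidefinite relaxations of the traveling salesman problem are dominated by explicit hierarchies. We use the linear version of that reduction. Our contribution is the family of instances and the fractional solutions.

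Section 2 defines invariant formulations and a sequence of models that continues the enhancements of [6]. Section 3 relates the two. Section 4 proves the first result and Section 5 proves the second. Section 6 concludes the paper.

## 2 Position based formulations

### 2.1 A generic setting

A *formulation* P is a finite system of linear equations and inequalities in the arc variables $x_{ij}$ and any number of additional variables. We require that the system does not depend on the costs, and that the incidence vector of every tour extends to a solution. The objective is $\sum c_{ij}x_{ij}$. As in [6], $\mathrm P_L$ is the linear programming relaxation, $F(\mathrm P_L)$ is its feasible set and $v(\mathrm P_L)$ is its value. The *size* of P is its number of inequalities, including bounds on variables. A formulation is *compact* if its size is polynomial in $n$.

A *relabelling* is a permutation $\varphi$ of $V$ with $\varphi(1)=1$. We call P *invariant* if, for every relabelling $\varphi$, the map $x_{ij}\mapsto x_{\varphi(i)\varphi(j)}$ extends to a permutation of all the variables that maps $F(\mathrm P_L)$ onto itself.

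We describe fractional solutions as affine combinations of tours. A *weighting* of a finite set of vectors assigns a real weight, possibly negative, to each vector, with total weight $1$. It is *$r$-positive* if every event that fixes the values of at most $r$ coordinates has nonnegative weight.

We regard a tour $\tau$ as the vector that gives the position, in $\{1,\dots,n-1\}$, of each non-depot node. The cost of a weighting $\nu$ of the tours is $\sum_\tau\nu(\tau)c(\tau)$.

### 2.2 Enhancing the EC-MCF++ model (using several position indices)

For $K\subseteq V\setminus\{1\}$ with $|K|\le r$ and an injective map $h:K\to\{1,\dots,n-1\}$, let $z_K^h$ indicate whether every $k\in K$ is in position $h(k)$. We denote by $\mathrm{TD}^r$ the model in the variables $x$ and $z$ that consists of

$$z_K^h\ge0\qquad\text{for all }K,h,$$

together with a finite system describing the affine hull of the points $(x,z)$ given by tours.

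This model is invariant and has size at most $n^{2r}$. By construction, $v(\mathrm{TD}^r_L)$ is the minimum cost of an $r$-positive weighting of the tours.

Suppose that, in a formulation P, each tour $\tau$ extends to a solution $\xi(\tau)$ so that the slack of each inequality depends only on the positions of at most $r$ nodes. If $\nu$ is $r$-positive, then $\sum_\tau\nu(\tau)\xi(\tau)$ satisfies all the equations and inequalities of P. Thus $v(\mathrm{TD}^r_L)\ge v(\mathrm P_L)$.

The inequalities of EC-MCF++ are bounds on its variables and the lifted 3-cycle inequalities (59) of [6]. Each involves at most three non-depot nodes, and so we have

**Proposition 2.1** *For $r\ge3$, $v(\mathrm{TD}^r_L)\ge v(\text{EC-MCF++}_L)$.*

## 3 Comparing with invariant formulations

In this section we show that a suitable $r$-positive weighting gives a solution of every small invariant formulation. The argument goes back to Yannakakis [14]; see also [7, 10]. We include it for completeness.

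We use the following fact (see [4, Theorems 5.2A and 5.2B]). Let $N\ge10$ and $1\le k<N/4$. If a subgroup of $S_N$ has index less than $\binom Nk$, then there is a set $K$ with $|K|<k$ such that the subgroup contains all even permutations fixing $K$ pointwise.

**Proposition 3.1** *Let $n>4r+10$. Let $\nu$ be an $r$-positive weighting of the tours that is unchanged by all permutations of some set of $r+2$ non-depot nodes. If P is invariant and has size less than $\binom{n-1}{r+1}$, then $v(\mathrm P_L)$ is at most the cost of $\nu$.*

**Proof.** Let $Q=F(\mathrm P_L)$. Let $\mathcal G$ be the group of permutations of the variables that preserve $Q$ and act on $x$ as a relabelling. Fix a tour $\tau_0$ and a point $\xi_0\in Q$ that extends it. By averaging, we may assume that $\xi_0$ is fixed by all elements of $\mathcal G$ that induce the identity relabelling.

Every tour equals $\varphi\tau_0$ for a unique relabelling $\varphi$, whose parity we call the parity of the tour. Put $\xi(\varphi\tau_0)=g\xi_0$, where $g\in\mathcal G$ induces $\varphi$. This does not depend on the choice of $g$. Moreover, $g\xi(\tau)=\xi(\varphi\tau)$ for every tour $\tau$.

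For a facet $\Phi$ of $Q$, let $d_\Phi$ be the signed distance to $\operatorname{aff}\Phi$ within $\operatorname{aff}Q$, taken nonnegative on $Q$. Put $f_\Phi(\tau)=d_\Phi(\xi(\tau))$. The elements of $\mathcal G$ are isometries that permute the facets. Relabellings therefore permute the functions $f_\Phi$, and the stabilizer of each one has index less than $\binom{n-1}{r+1}$. By the fact above, $f_\Phi(\tau)$ depends only on the parity of $\tau$ and the positions of a set $K$ of at most $r$ nodes.

Some transposition of two nodes outside $K$ preserves $\nu$. It changes the parity and keeps the positions of $K$. Hence the weight of each event fixing those positions is split equally between the two parities. Since $f_\Phi\ge0$, it follows that $\sum_\tau\nu(\tau)f_\Phi(\tau)\ge0$.

The point $\sum_\tau\nu(\tau)\xi(\tau)$ thus lies in $\operatorname{aff}Q$ and satisfies every facet inequality. It belongs to $Q$, and its objective value is the cost of $\nu$. $\square$

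## 4 Fractional solutions for ladder instances

### 4.1 The instances

The *ladder* of length $\ell$ is a digraph whose vertices we call *sites*. They are the *stations* $a_0,\dots,a_\ell$ and $b_0,\dots,b_\ell$, together with $o_i$ and $m_i$ for $i=1,\dots,\ell$. For each $i$ there are six arcs of length $0$:

$$a_{i-1}\to o_i\to a_i,\qquad b_{i-1}\to m_i\to b_i,\qquad a_{i-1}\to m_i\to a_i.$$

There are also two *return arcs* $a_\ell\to a_0$ and $b_\ell\to b_0$, of length $1$.

A *ladder instance* places at least one node at every site, with the depot at $a_0$. The cost $c_{ij}$ is the distance from the site of $i$ to the site of $j$, so $c_{ij}\in\{0,1,2\}$. We also write $c$ for distances between sites.

These costs are the distances in a digraph on $V$. To obtain it, identify one node with each site, and join every other node at that site to it by two opposite arcs of length $0$. This digraph is planar, since the two circuits $a_0o_1a_1\cdots a_\ell a_0$ and $b_0m_1b_1\cdots b_\ell b_0$ can be drawn concentrically. It has pathwidth at most $8$: use the bags $\{a_0,b_0,a_{i-1},b_{i-1},o_i,m_i,a_i,b_i\}$ and add the attached nodes one at a time.

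Consider a closed walk of length at most $2$ through $a_0$ and $b_0$. It uses each return arc exactly once. The rest of it consists of a path $P_1$ from $a_0$ to $b_\ell$ and a path $P_2$ from $b_0$ to $a_\ell$. Each path contains exactly one of $a_i,b_i$ for every $i$. If the walk visits both of these sites, then $a_i$ lies on exactly one of the paths. Since a path through $o_i$ contains $a_{i-1}$ and $a_i$, we obtain:

(∗) *If the walk visits $a_{i-1},b_{i-1},o_i,a_i,b_i$, then $a_{i-1}\in P_1$ if and only if $a_i\in P_1$.*

**Proposition 4.1** *Every ladder instance has optimal value $3$.*

**Proof.** We have $a_0\in P_1$ and $a_\ell\notin P_1$. By (∗), no closed walk of length at most $2$ visits every site. The two circuits above and the circuit $a_0m_1a_1o_2a_2\cdots a_\ell a_0$ together form a closed walk of length $3$ through all sites. Shortcutting it gives a tour. $\square$

A walk of length $2$ can visit every site except one $o_i$, by changing sides at $m_i$. The third lap is needed only to collect $o_i$. We will use negative weights to cancel the cost of that lap, and spread the choice of $i$ so that a few positions rarely reveal it. Positions also reveal how many nodes have been visited, and this requires a second construction.

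For the remainder of this section, fix an integer $r\ge1$ and $0<\varepsilon\le1$, and put

$$D=3r+1,\qquad B=\lceil D^28^D/\varepsilon\rceil,\qquad \ell=BD.$$

### 4.2 Hiding the change of sides

Consider binary vectors $s=(s_0,\dots,s_\ell)$, with $s_0=0$ and $s_\ell=1$, and $y=(y_1,\dots,y_D)$. An index $i$ is a *crossing* if $s_{i-1}\ne s_i$. Let $j(i)\in\{1,\dots,D\}$ be congruent to $i$ modulo $D$. The pair $(s,y)$ is *admissible* if

$$y_{j(i)}=1\qquad\text{for every crossing } i.$$

The vector $s$ will describe the sides taken by the first lap, and $y$ will select the extra laps. We write $|y|=\sum_jy_j$. Every admissible pair has $|y|\ge1$.

For nonzero $y\in\{0,1\}^D$, put $\pi(y)=(-1)^{|y|+1}$. If a function $f$ on $\{0,1\}^D$ does not depend on some coordinate, then pairing the vectors that differ in that coordinate gives the inclusion–exclusion identity

$$\sum_{y\ne0}\pi(y)f(y)=f(0).\tag{1}$$

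In particular, $\pi$ is a $3r$-positive weighting and $\sum_y\pi(y)|y|=0$.

**Proposition 4.2** *There is a $3r$-positive weighting $\mu$ of the admissible pairs with $\sum\mu(s,y)|y|\le\varepsilon$ and $\sum|\mu(s,y)|\le2^D$.*

**Proof.** We combine two weightings.

1. For each $q\in\{0,\dots,B-1\}$ and each $y\ne0$, let $s$ have the single crossing $qD+\min\{j:y_j=1\}$. The weighting $\mu_0$ gives this pair the weight $\pi(y)/B$.
2. The probability distribution $\mu_1$ chooses $y\ne0$ uniformly. It then chooses the set of crossings uniformly among the subsets of odd size of $\{i:y_{j(i)}=1\}$.

Let $\theta=\varepsilon/D$ and $\mu=(1-\theta)\mu_0+\theta\mu_1$. The bound on the absolute weights is immediate. By (1), $\sum\mu(s,y)|y|\le\theta D=\varepsilon$.

Let $T$ be an event fixing at most $3r=D-1$ coordinates. We may assume that some admissible pair $(s^*,y^*)$ satisfies $T$, since otherwise $\mu(T)=0$.

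Call $q$ *clean* if $T$ fixes no $s_i$ with $qD<i<(q+1)D$. In the terms of $\mu_0$ belonging to a clean $q$, the coordinates of $s$ examined by $T$ do not depend on $y$. By (1), these terms contribute $0$ or $1/B$ in total. Fewer than $D$ values of $q$ are not clean, and so

$$\mu_0(T)\ge-\frac{D2^D}{B}\ge-\theta\,4^{-D}.$$

Under $\mu_1$, we have $y=y^*$ with probability at least $2^{-D}$. Given this, the indicator vector of the crossings is uniform on an affine space over $\mathrm{GF}(2)$. Each $s_i$ is a linear function of that vector. The event $T$ imposes fewer than $D$ linear equations, which are consistent because $s^*$ satisfies them. Hence $\mu_1(T)\ge4^{-D}$, and $\mu(T)\ge0$. $\square$

### 4.3 From binary vectors to sequences of sites

A *word* is a sequence of sites. Its cost is the sum of the distances between consecutive entries, after $a_0$ is added at both ends. We now build words in which each entry depends on few binary variables and each site occurs a fixed number of times.

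A *state* is a triple $\omega=(s,y,t)$, where $(s,y)$ is admissible and $t\in\{0,1\}^D$ is nonzero. The vector $t$ will control the correction of the numbers of occurrences.

A *cell* is a triple $(p,j,\alpha)$, where $p\ne a_0$ is a station, $1\le j\le D$ and $0\le\alpha\le r$. There are $M=(2\ell+1)D(r+1)$ cells. Let $E=2D+1$, let $U>2E$ be an integer to be chosen later, and put $Z=2U(r+1)$.

For a state $\omega$ and a vector $u\in\{1,\dots,U\}^M$ indexed by the cells, the word $w(\omega,u)$ consists of the following three parts, in order.

**The two main laps.** The *block* of a station $p$ is

$$p\;W_1\;p\;W_2\;p\cdots p\;W_D\;p,$$

where $W_j$ consists of $Z$ copies of $p$ if $t_j=0$, and of $Z$ copies of $a_0$ if $t_j=1$.

Each main lap has blocks numbered $0,\dots,\ell$. Block $i$ of the first lap is the block of $a_i$ if $s_i=0$, and that of $b_i$ if $s_i=1$. Block $i$ of the second lap is the other one. Between blocks $i-1$ and $i$ there is a single *connecting entry*:

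| Case | First lap | Second lap |
|---|---|---|
| $s_{i-1}=s_i=0$ | $o_i$ | $m_i$ |
| $s_{i-1}=s_i=1$ | $m_i$ | $o_i$ |
| $s_{i-1}\ne s_i$ | $m_i$ | the station of its block $i$ |

**The $D$ extra laps.** If $y_j=0$, extra lap $j$ consists of $2\ell+1$ copies of $a_0$. If $y_j=1$, it is

$$a_0\,g_1\,a_1\,g_2\cdots g_\ell\,a_\ell,$$

where $g_i=o_i$ if $i$ is a crossing with $j(i)=j$, and $g_i=a_i$ otherwise.

**The reserve.** For a station $p\ne a_0$, let $e_p(\omega)$ be its number of occurrences in the connecting entries and the extra laps. Then $0\le e_p(\omega)\le E$. Put $\delta_{pj}(\omega)=e_p(\omega)$ if $j$ is the least index with $t_j=1$, and $\delta_{pj}(\omega)=0$ otherwise. Reading $\alpha+1$ modulo $r+1$, define

$$k_{pj\alpha}=2U+u_{pj\alpha}-u_{pj,\alpha+1}-\begin{cases}\delta_{pj}(\omega)&\text{if }\alpha=0,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Thus $1\le k_{pj\alpha}<3U$ and $\sum_\alpha k_{pj\alpha}=Z-\delta_{pj}(\omega)$.

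The reserve contains $3U$ consecutive entries for each cell, with the cells in a fixed order. If $t_j=0$, all entries of the cell $(p,j,\alpha)$ are $a_0$. If $t_j=1$, its last $k_{pj\alpha}$ entries are $p$ and the others are $a_0$.

Finally, put

$$\Gamma=(r+2)\sum_{p}\bigl(c(p,a_0)+c(a_0,p)\bigr)\le4(r+2)(2\ell+1),$$

where the sum is over the stations other than $a_0$.

**Proposition 4.3** *The words $w(\omega,u)$ have the following properties.*

1. *They all have the same length. Each site occurs the same positive number of times in all of them.*
2. *The cost of $w(\omega,u)$ is $2+|y|+\Gamma|t|$.*
3. *For each position there is a fixed set of at most three coordinates of $\omega$ that determines its entry. For a position in the reserve, the number (2) of its cell is also needed.*

**Proof.** The length of each part is fixed. Each $m_i$ occurs once. If $i$ is not a crossing, $o_i$ occurs once in a main lap. If $i$ is a crossing, then $y_{j(i)}=1$, and $o_i$ occurs once in extra lap $j(i)$.

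A station $p\ne a_0$ occurs $D(Z+1)+1-Z|t|$ times in its block, $Z|t|-e_p(\omega)$ times in the reserve, and $e_p(\omega)$ times elsewhere. The total is $D(Z+1)+1$. All remaining entries are $a_0$. This proves the first property.

For the second, first disregard the sequences $W_j$ and the reserve. Consecutive entries within a lap are then at distance $0$. Passing from the first main lap to the second costs $c(b_\ell,b_0)=1$. Leaving the second main lap costs $c(a_\ell,a_0)=1$, and so does leaving each extra lap with $y_j=1$. This gives $2+|y|$. Each $j$ with $t_j=1$ then adds, for every station $p\ne a_0$, one round trip between $p$ and $a_0$ inside the block of $p$, and $r+1$ such trips in the reserve.

For the third, an entry of block $i$ depends on $s_i$ and at most one $t_j$. A connecting entry depends on $s_{i-1}$ and $s_i$. An entry of extra lap $j$ depends on $y_j$ and at most two coordinates of $s$. An entry of the cell $(p,j,\alpha)$ depends on $t_j$ and $k_{pj\alpha}$. $\square$

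### 4.4 Hiding the corrections

A correction $\delta_{pj}(\omega)$ may depend on many coordinates of $\omega$. However, any $r$ positions miss one of the $r+1$ cells belonging to $(p,j)$, and a translation of $u$ moves a change in the correction into that cell.

**Proposition 4.4** *There is an absolute constant $C$ with the following property. For every $r\ge1$, $0<\varepsilon\le1$ and $n\ge(2^r/\varepsilon)^C$, there is a ladder instance on $n$ nodes with an $r$-positive weighting of the tours of cost at most $2+2\varepsilon$. The weighting is unchanged by all permutations of the non-depot nodes at $a_0$, of which there are at least $r+2$.*

**Proof.** We proceed in four steps.

*Weighting the words.* Give the state $(s,y,t)$ the weight $\lambda(s,y,t)=\mu(s,y)\pi(t)$. Both factors are $3r$-positive, so $\lambda$ is $3r$-positive. Also, $\sum|\lambda(\omega)|\le4^D$. By Proposition 4.2 and (1),

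$$\sum_\omega\lambda(\omega)\bigl(2+|y|+\Gamma|t|\bigr)\le2+\varepsilon.\tag{3}$$

Every word costs at most $H=2+D+\Gamma D$. Choose

$$U=\lceil 2EM\,4^DH/\varepsilon\rceil.$$

Call $u$ *inner* if all its coordinates lie in $\{E+1,\dots,U-E\}$. The fraction $\eta$ of vectors that are not inner satisfies $\eta\le2EM/U\le\varepsilon/(4^DH)$.

Give the pair $(\omega,u)$ the weight $\lambda(\omega)/U^M$, with one exception: if $\lambda(\omega)<0$ and $u$ is not inner, give it the weight $0$. Only negative weights have been removed, so the total weight is at least $1$. By (3), the weighted sum of the word costs is at most

$$2+\varepsilon+\eta\,4^DH\le2+2\varepsilon.$$

Dividing by the total weight gives a weighting of the words whose cost is at most $2+2\varepsilon$.

*Proving that this weighting is $r$-positive.* Prescribe the entries in a set $I$ of at most $r$ positions. By Proposition 4.3, these positions involve at most $3r$ coordinates of $\omega$. Fix values for those coordinates, and let $T$ be the set of states with these values. It suffices to show that the states in $T$ make a nonnegative total contribution.

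For $\omega\in T$, let $N(\omega)$ be the number of vectors $u$ for which $w(\omega,u)$ has the prescribed entries. Let $N^\circ(\omega)$ count only the inner ones. We claim that

$$N^\circ(\omega)\le N(\omega')\qquad\text{for all }\omega,\omega'\in T.\tag{4}$$

For each pair $(p,j)$, choose a cell $(p,j,\alpha^*)$ that contains no position of $I$. Given an inner vector $u$, define

$$u'_{pj\alpha}=\begin{cases}u_{pj\alpha}+\delta_{pj}(\omega)-\delta_{pj}(\omega')&\text{if }1\le\alpha\le\alpha^*,\\u_{pj\alpha}&\text{otherwise.}\end{cases}$$

Each coordinate moves by at most $E$, so $u'\in\{1,\dots,U\}^M$. The map $u\mapsto u'$ is a translation, and hence injective.

For $\alpha\ne\alpha^*$, the number (2) is the same for $(\omega',u')$ as for $(\omega,u)$. Indeed, if $\alpha=0$, the change in $u_{pj1}$ cancels the change in $\delta_{pj}$. If $\alpha\ne0$, the two coordinates of $u$ in (2) move by the same amount. Hence $w(\omega,u)$ and $w(\omega',u')$ agree on $I$, which proves (4).

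We may assume that $T$ is nonempty. Let $N^*=\max_{\omega\in T}N^\circ(\omega)$. Up to a positive factor, the contribution of $T$ is

$$\sum_{\omega\in T:\,\lambda(\omega)>0}\lambda(\omega)N(\omega)+\sum_{\omega\in T:\,\lambda(\omega)<0}\lambda(\omega)N^\circ(\omega)\;\ge\;N^*\sum_{\omega\in T}\lambda(\omega)\;\ge\;0.$$

The first inequality uses (4), and the second uses the $3r$-positivity of $\lambda$.

*Counting the nodes.* Each of $D,B,\ell,M,\Gamma,H,U,Z$ is bounded by a fixed power of $2^r/\varepsilon$. The common length of the words is therefore less than $(2^r/\varepsilon)^C$ for an absolute constant $C$. Append copies of $a_0$ to reach length $n-1$. This changes neither the costs nor the positivity. Place at each site as many non-depot nodes as it has occurrences in a word. There are more than $Z\ge r+2$ of them at $a_0$.

*Passing to tours.* Divide the weight of each word equally among the tours that have it as their sequence of sites. The cost is preserved, and the result is unchanged by permutations of the non-depot nodes at any one site.

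Now prescribe distinct positions for a set $K$ of at most $r$ nodes. A word contributes to this event only if it has the sites of those nodes in those positions. In that case it contributes the fraction

$$\prod_p\frac{(n_p-\kappa_p)!}{n_p!}$$

of its weight. Here $p$ ranges over all sites, $n_p$ is the number of non-depot nodes at $p$, and $\kappa_p$ is the number of nodes of $K$ at $p$. This fraction is the same for all words. The weighting of the tours is therefore $r$-positive. $\square$

For large $n$, take $r=\lfloor(\log n)/(2C)\rfloor$ and $\varepsilon=n^{-1/(2C)}$, so that $(2^r/\varepsilon)^C\le n$. Put $\gamma=1/(4C)$. When $n$ is large enough, we have $n>4r+10$, $2\varepsilon\le n^{-\gamma}$ and

$$\binom{n-1}{r+1}\ge\Bigl(\frac{n-1}{r+1}\Bigr)^{r+1}>n^{\gamma\log n}.$$

Combining Propositions 3.1, 4.1 and 4.4, we obtain our main result.

**Proposition 4.5** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, there is a ladder instance on $n$ nodes with optimal value $3$ on which*

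$$v(\mathrm P_L)\le2+n^{-\gamma}$$

*for every invariant formulation P of size at most $n^{\gamma\log n}$.*

## 5 Comparing with the optimal value for logarithmic $r$

In this section we show that the size in Proposition 4.5 cannot be substantially increased for ladder instances. The reason is that a change of sides can be located by binary search.

**Proposition 5.1** *On every ladder instance of length $\ell$, we have $v(\mathrm{TD}^r_L)=3$ whenever $r\ge2\lceil\log\ell\rceil+6$. In particular, one invariant formulation of size $n^{O(\log n)}$ attains the optimal value on all ladder instances with $n$ nodes.*

**Proof.** Choose one node at each site, taking the depot at $a_0$, and name it after the site. For a tour $\tau$, put $\sigma_i=0$ if $a_i$ precedes $b_i$, and $\sigma_i=1$ otherwise. The depot comes first, so $\sigma_0=0$.

Inspect the positions of $b_0$, $a_\ell$ and $b_\ell$. If $\sigma_\ell=0$, stop. Otherwise, use binary search to find an index $i$ with $\sigma_{i-1}=0$ and $\sigma_i=1$, inspecting one pair of stations at each step. Then inspect $o_i$. The set $K$ of inspected nodes has at most $2\lceil\log\ell\rceil+4$ elements.

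Let $\tau|K$ be the circuit that visits the depot and $K$ in the order of $\tau$. We claim that $c(\tau|K)\ge3$. Otherwise it gives a closed walk of length at most $2$, with paths $P_1$ and $P_2$ as in Section 4.1. For $q=0$ and for every inspected pair $a_q,b_q$, we have $\sigma_q=0$ exactly when $a_q\in P_1$. Thus $\sigma_\ell=1$, and the index found by the search contradicts (∗).

For an arc $(i,j)$ of $\tau$, let $k(j)$ be the first node of $K\cup\{1\}$ at or after $j$ on the tour. With $c_{kk}=0$, telescoping between consecutive nodes of $K\cup\{1\}$ gives

$$c(\tau)-3=\bigl(c(\tau|K)-3\bigr)+\sum_{(i,j)\in\tau}\bigl(c_{ij}+c_{j,k(j)}-c_{i,k(j)}\bigr).\tag{5}$$

Every term on the right is nonnegative, by the claim and the triangle inequality.

The outcomes of the search partition the tours into events, each of which fixes the positions of its own set $K$. Within one such event, the first term of (5) is constant. The contribution of an arc $(i,j)$, including whether it is in the tour, is determined by the positions of $i$ and $j$. Hence $c(\tau)-3$ is a nonnegative combination of indicators of events that fix at most $r$ positions.

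Every $r$-positive weighting therefore costs at least $3$. An optimal tour attains this value. $\square$

## 6 Conclusions

Table 1 summarizes the bounds on the instances of Proposition 4.5.

| Formulation | Size | Linear programming bound |
|---|---|---|
| P-MCF, EC-MCF++ and the other compact models of [6] | polynomial | at most $2+n^{-\gamma}$ |
| $\mathrm{TD}^r$, with $r$ fixed | at most $n^{2r}$ | at most $2+n^{-\gamma}$ |
| Any invariant formulation | at most $n^{\gamma\log n}$ | at most $2+n^{-\gamma}$ |
| $\mathrm{TD}^r$, with $r=2\lceil\log n\rceil+6$ | $n^{O(\log n)}$ | $3$ |

*Table 1: Bounds for large $n$. The optimal value is $3$.*

Godinho et al. [6] distinguish two ways of strengthening the flow model, one based on precedence variables and the other on time-dependent subproblems. Both improve the bounds on their test instances. Our result shows that no compact invariant combination of the two can guarantee a ratio below $3/2$, even on planar networks of bounded pathwidth. On ladder instances, the size an invariant formulation needs for any fixed ratio below $3/2$ is $n^{\Theta(\log n)}$, and a size of that form already gives the optimal value.

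The proof does not cover formulations that break the invariance, semidefinite relaxations, or cuts selected after the costs are known. Kaibel et al. [7] show that dropping invariance can reduce a size from $n^{\Omega(\log n)}$ to a polynomial for other polytopes, and we do not know whether this happens here. We also leave open whether $3/2$ can be raised to the value $2$ known for P-MCF [2].

## References

[1] G. Braun, J. Brown-Cohen, A. Huq, S. Pokutta, P. Raghavendra, A. Roy, B. Weitz and D. Zink. "The matching problem has no small symmetric SDP", Mathematical Programming, 165, 2017.

[2] M. Charikar, M. X. Goemans and H. Karloff. "On the integrality ratio for the asymmetric traveling salesman problem", Mathematics of Operations Research, 31, 2006.

[3] J. Cheriyan, Z. Gao, K. Georgiou and S. Singla. "On integrality ratios for asymmetric TSP in the Sherali–Adams hierarchy", Mathematical Programming, 159, 2016.

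[4] J. D. Dixon and B. Mortimer. *Permutation Groups*, Springer, 1996.

[5] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. "Exponential lower bounds for polytopes in combinatorial optimization", Journal of the ACM, 62, 2015.

[6] M. T. Godinho, L. Gouveia and P. Pesneau. "On a time-dependent formulation and an updated classification of ATSP formulations", in *Progress in Combinatorial Optimization*, ISTE–Wiley, 2011.

[7] V. Kaibel, K. Pashkovich and D. O. Theis. "Symmetry matters for sizes of extended formulations", SIAM Journal on Discrete Mathematics, 26, 2012.

[8] A. R. Karlin, N. Klein and S. Oveis Gharan. "A (slightly) improved bound on the integrality gap of the subtour LP for TSP", Proceedings of FOCS, 2022.

[9] A. Langevin, F. Soumis and J. Desrosiers. "Classification of travelling salesman problem formulations", Operations Research Letters, 9, 1990.

[10] J. R. Lee, P. Raghavendra, D. Steurer and N. Tan. "On the power of symmetric LP and SDP relaxations", Proceedings of the IEEE Conference on Computational Complexity, 2014.

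[11] T. Öncan, İ. K. Altınel and G. Laporte. "A comparative analysis of several asymmetric traveling salesman problem formulations", Computers and Operations Research, 36, 2009.

[12] T. Rothvoß. "The matching polytope has exponential extension complexity", Journal of the ACM, 64, 2017.

[13] H. D. Sherali and W. P. Adams. "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems", SIAM Journal on Discrete Mathematics, 3, 1990.

[14] M. Yannakakis. "Expressing combinatorial optimization problems by linear programs", Journal of Computer and System Sciences, 43, 1991.

[15] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", preprint, arXiv:2612.35578, 2026.
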